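# Matrix-Vector Lower Bounds for Canonical Angles under Prescribed Spectral Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior bounds on the canonical angles of the randomized SVD show how to divide a budget of matrix-vector products between oversampling and power iterations. We ask how much smaller the budget can be for an arbitrary adaptive algorithm. The task is to capture the leading rank-$k$ singular subspace to accuracy $\epsilon\le 1/2$, with an output of dimension at most the budget, for every real matrix whose ratios $\sigma_j/\sigma_k$ lie below a given sequence. Let $N$ be the optimal budget. For every sequence, we prove that suitably tuned subspace iteration needs only $O\big((N^2/k)(1+\log N/\log(1/\epsilon))\big)$ products. For convex sequences and $\epsilon\le 1/N$, we determine $N$ up to absolute constants and show that block Krylov iteration with block size $2k$ attains it. For the decay $e^{-bj}$ and every $\epsilon\le1/2$, the optimal budget has order $k+\sqrt{k\log(1/\epsilon)/b}$, so the quadratic relation is sharp.

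## 1. Introduction

The randomized SVD [9] approximates the leading left singular subspace $U_k$ of a matrix $A$ by the range of $(AA^T)^qA\Omega$, where $\Omega$ is Gaussian with $l$ columns. Forming this range takes $l(2q+1)$ matrix-vector products. Dong, Martinsson, and Nakatsukasa [7] showed that, for sufficient oversampling and a sufficiently flat tail, the canonical angles satisfy
$$\tan^2\theta_i\asymp \frac1l\sum_{j>k}\Big(\frac{\sigma_j}{\sigma_i}\Big)^{4q+2}$$
with high probability. They used this estimate to choose $l$ and $q$ under a fixed budget.

The right-hand side increases with each tail singular value. It is therefore naturally read as a guarantee for all matrices whose tail lies below a given *envelope*, $\sigma_j\le s_j\sigma_k$. We ask what guarantee of this kind is possible when the products may be spent in any way at all.

Write $L=\log(1/\epsilon)$. Let $N_{\rm SI}$ be the budget that the best pair $(l,q)$ needs to ensure $\sin\theta_k\le\epsilon$ under the envelope. Let $N^*$ be the budget that the best algorithm needs.

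### 1.1 Our Contributions

**Lower bounds for every envelope.** Theorem 3.1 gives two lower bounds on $N^*$. One accounts for the singular values near $\sigma_k$, and the other for the far tail. Both hold for all adaptive randomized algorithms, with absolute constants.

**The optimal budget under convex decay.** For convex envelopes and $\epsilon\le1/N^*$, the budget $N^*$ has the order of the explicit quantity (2.3). Block Krylov iteration with $l=2k$ attains it on all these envelopes, so its block size need not depend on the spectrum (Theorem 4.1).

**A limit on improving oversampling and power iterations.** For every envelope and $\epsilon\le 1/N^*$, Theorem 5.1 gives
$$c\sqrt{k\,N_{\rm SI}}\ \le\ N^*\ \le\ N_{\rm SI}.$$
For larger $\epsilon$, the left inequality loses at most a factor $O(\sqrt{1+\log N^*})$. Both extremes occur. The following orders hold without the restriction $\epsilon\le1/N^*$.

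| Decay | Constants depend on | $N_{\rm SI}$ | $N^*$ |
|---|---|---|---|
| $e^{-bj}$ | nothing | $k+L/b$ | $k+\sqrt{kL/b}$ |
| $j^{-\beta}$ | $\beta$ | $kL$ | $kL/\log(2+L)$ |
| $j^{-\beta}$, $\beta\le1$ | $\epsilon$ | $k/\beta$ | $k/\beta$ |

### 1.2 Related Work

Canonical angles of randomized subspace iteration are analyzed in [7, 13]. Wang and Townsend [17] give the exact law of the largest angle for the Gaussian range finder. Epperly and Webber [8] prove that rotation-invariant sketches are minimax optimal for the low-rank approximation error of the randomized SVD. These results concern a fixed algorithm.

The closest lower bound for general algorithms is due to Simchowitz, El Alaoui, and Recht [16]. They show that rank-$k$ PCA needs $\Omega(k\log n/\sqrt{\rm gap})$ products when the dimension $n$ is sufficiently large, and they also measure progress by a determinant. Their instances have a large bulk of singular values comparable to $\sigma_k$, which a decaying envelope may exclude. Braverman et al. [2] prove an $\Omega(n)$ bound for one eigenvector by showing that adaptive queries leave a Wishart Schur complement. Zhang et al. [19] use related arguments for low-rank approximation. Chewi et al. [4] simulate adaptive algorithms by block Krylov methods, a reduction applied in [1, 6].

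We build on the Wishart property from [2], the simulation idea from [4], and the theory of fast decreasing polynomials of Ivanov and Totik [10]. To our knowledge, earlier lower bounds do not give the joint dependence on rank, accuracy, and decay up to constant factors. This precision matters here, because the entire dependence on $\epsilon$ is logarithmic.

Upper bounds for randomized block Krylov methods appear in [12], and superlinear convergence is studied in [18]. Small blocks are treated in [3, 11, 14, 15]. Our Lemma A.2 belongs to this line of work; moments of random block Krylov determinants are also used in [15].

Section 2 sets up the problem. Sections 3 and 4 prove the lower and upper bounds. Section 5 compares them with subspace iteration, and Section 6 derives the table.

## 2. Problem Setup

### 2.1 Notation

Matrices are real and arithmetic is exact. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants. A Gaussian matrix has independent $\mathcal N(0,1)$ entries, and $T_n$ is the Chebyshev polynomial of degree $n$.

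We use two facts about an $a\times p$ Gaussian matrix $G$ with $a\le p$.

* **(G1)** [5, Thm. II.13]. For $u\ge0$, each of the events $\sigma_1(G)>\sqrt p+\sqrt a+u$ and $\sigma_a(G)<\sqrt p-\sqrt a-u$ has probability at most $e^{-u^2/2}$.
* **(G2)** [9, Prop. A.3]. If $a\ge2$ and $h=p-a+1$, then $\sigma_a(G)\le h/(4e\sqrt p)$ has probability at most $4^{-h}$.

### 2.2 Canonical Angles and Budgets

Fix $k\ge1$ and $0<\epsilon\le1/2$. An *envelope* is a sequence $1=s_k>s_{k+1}\ge s_{k+2}\ge\dots\ge0$. It is *convex* if its positive terms form a convex sequence. Let $\mathcal A(s)$ consist of the matrices, of any size, with $\sigma_k>0$ and $\sigma_j\le s_j\sigma_k$ for all $j>k$.

An algorithm with budget $N$ knows $k$, $s$, $\epsilon$, and the size of $A$. It makes at most $N$ products with $A$ or $A^T$, chosen adaptively and possibly at random. It returns a subspace of dimension at most $N$. Let $\theta_1\le\dots\le\theta_k$ be the canonical angles between $U_k$ and this subspace. The algorithm *succeeds* if the subspace has dimension at least $k$ and $\sin\theta_k\le\epsilon$.

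Let $N^*$ be the least budget for which some algorithm succeeds with probability at least $2/3$ on every $A\in\mathcal A(s)$. Let $N_{\rm SI}$ be the least $l(2q+1)$ for which the range of $(AA^T)^qA\Omega$ does so. Then $k\le N^*\le N_{\rm SI}$. Right singular subspaces are covered by transposition.

Block Krylov iteration uses the same $l(2q+1)$ products and returns
$$\mathcal K_q=\operatorname{range}\,[A\Omega,\ (AA^T)A\Omega,\ \dots,\ (AA^T)^qA\Omega].$$

### 2.3 Spectral Quantities

Put $\alpha_j=\operatorname{arccosh}(1/s_j)\in(0,\infty]$, with $1/\infty=0$. If $s=1/\cosh\alpha$, then
$$\sqrt{1-s^2}=\tanh\alpha\le\alpha,\qquad 0.4\min(\alpha,\alpha^2)\le\log(1/s)\le\min(\alpha,\alpha^2).\tag{2.1}$$
For an integer $m\ge k$ and $i\ge0$, write $\rho_i=s_{2^im+1}$ and $a_i=\alpha_{2^im+1}$. Define
$$\tau(m)=\sum_{i:\,a_i<1}\frac1{a_i}+\sup_{i:\,a_i\ge1}\frac i{a_i},\tag{2.2}$$
where an empty supremum is zero. Since $a_i$ is nondecreasing, $i/a_i\le\tau(m)$ for all $i$. Finally, let
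$$\Phi=\min_{m\ge k}\Big\{m+\frac{m+kL}{\alpha_{m+1}}+k\,\tau(m)\Big\}.\tag{2.3}$$

## 3. Space-agnostic Lower Bounds

**Theorem 3.1.** *There is an absolute constant $C_1$ such that the following holds for every envelope with $N=N^*<\infty$.*

1. *Some integer $m\in[k,10N]$ satisfies $m+(m+kL)/\alpha_{m+1}\le CN$.*
2. *Every integer $M\ge C_1N^4$ satisfies $k\,\tau(M)\le CN$.*

*Consequently, for the $m$ in part 1,*
$$\max\{k\,\tau(m),\ \Phi\}\le CN\Big(1+\frac{\log N}{L}\Big).\tag{3.1}$$

Our hard instances are symmetric, so products with $A$ and $A^T$ coincide. We append a basis of the output to the queries, orthonormalize, and pad. We may thus assume that there are $t=2N$ orthonormal queries $v_1,\dots,v_t$ whose span contains the output. We condition on the algorithm's random seed when convenient.

### 3.1 Singular Values near the Target

Let $Z$ be an $n\times(n-k)$ Gaussian matrix and let $D\ge0$ be an integer. Let $\mathbb P_D$ be the law of $H=ZZ^T$ reweighted by $\operatorname{pdet}(H)^{D/2}$, where pdet is the product of the nonzero eigenvalues.

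The matrix $H$ has a $k$-dimensional kernel. By the Wishart density of $Z^TZ$, its nonzero eigenvalues under $\mathbb P_D$ are distributed as the squared singular values of an $(n-k)\times(n+D)$ Gaussian matrix. The next lemma limits how fast queries can reduce the *product* of the $k$ sines.

**Lemma 3.2.** *Let $H\sim\mathbb P_D$ and $t+k+2\le n/2$. For any $t$ adaptive orthonormal queries to $H$, the angles between $\ker H$ and their span satisfy*
$$\mathbb E\sum_{i=1}^k\log\frac1{\sin^2\theta_i}\le t\log\Big(1+\frac{2(D+k)}n\Big).$$

*Proof.* We find the conditional law of the kernel and then bound the gain from one query.

*Conditional law.* After $j$ queries, complete them to an orthonormal basis and write
$$H=\begin{bmatrix}H_{11}&H_{11}F\\F^TH_{11}&F^TH_{11}F+B\end{bmatrix},\qquad S=I+F^TF,\qquad n'=n-j.$$
The transcript determines $H_{11}$ and $F$.

Under $\mathbb P_0$, given the transcript, $B$ is distributed as $Z'Z'^T$ with $Z'$ Gaussian of size $n'\times(n'-k)$; compare [2]. To see this, rotate the first query to $e_1$. Let $z^T$ be the first row of $Z$ and let $Z_2$ hold the other rows. The response depends only on $(z,Z_2z)$, whereas $B=Z_2(I-zz^T/\|z\|^2)Z_2^T$ is independent of this pair and has the stated law. Later queries are equivalent to queries to $B$, so induction applies.

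In particular, under $\mathbb P_0$ the subspace $\mathcal W=\ker B$ is conditionally uniform and independent of $\operatorname{pdet}B$. Let $W$ be an orthonormal basis of $\mathcal W$. The Schur complement of $H_{11}+\eta I$ in $H+\eta I$ is $B+\eta S+O(\eta^2)$. Comparing coefficients of $\eta^k$ in the determinant gives
$$\operatorname{pdet}H=\det H_{11}\cdot\operatorname{pdet}B\cdot\det(W^TSW).$$
By Bayes' rule, the conditional density of $\mathcal W$ under $\mathbb P_D$, relative to the uniform law, is proportional to $\det(W^TSW)^{D/2}$.

*One query.* We have $\ker H=\{(-Fw,w):w\in\mathcal W\}$, so $\mathcal W$ is the projection of $\ker H$ onto the unqueried space. Let $U$ be an orthonormal basis of $\ker H$ and let $\Pi$ project onto the queries. Then $\prod_i\sin^2\theta_i=\det(U^T(I-\Pi)U)$. By the matrix determinant lemma, the next query $v$ multiplies this product by $1-\|W^Tv\|^2$. Write this factor as $(1+\xi^2)^{-1}$ with $\xi\ge0$.

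A uniform $\mathcal W$ can be generated from the orthonormal basis
$$\frac{w_1+\xi v}{\sqrt{1+\xi^2}},\ w_2,\ \dots,\ w_k.$$
Here $(w_1,\dots,w_k)$ is a uniform frame in $v^\perp$, and $\xi$ is independent of it with density proportional to $\xi^{k-1}(1+\xi^2)^{-n'/2}$. For this basis, $\det(W^TSW)=\|x+\xi y\|^2/(1+\xi^2)$, where
$$x=S^{1/2}w_1\wedge S^{1/2}w_2\wedge\dots\wedge S^{1/2}w_k,\qquad y=S^{1/2}v\wedge S^{1/2}w_2\wedge\dots\wedge S^{1/2}w_k.$$
The reweighted density of $\xi$ is therefore proportional to
$$\xi^{k+D-1}(1+\xi^2)^{-(n'+D)/2}\,\psi(1/\xi),\qquad\psi(u)=\mathbb E\|ux+y\|^D,$$
where the expectation is over the uniform frame.

The function $\psi$ is convex. It is also even, since $w_1\mapsto-w_1$ preserves the law of the frame. Thus $\psi(1/\xi)$ is nonincreasing in $\xi$, and deleting this factor makes $\xi$ stochastically larger. After the deletion, $\xi^2$ is a ratio $\chi^2_{k+D}/\chi^2_{n'-k}$ of independent variables. Its mean is $(k+D)/(n'-k-2)\le2(k+D)/n$.

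Jensen's inequality now bounds $\mathbb E\log(1+\xi^2)$. Summing over the queries proves the lemma. ∎

*Proof of Theorem 3.1, part 1.* Set $n=10N$ and $p=n+D$, and let
$$A=I-H/(\sqrt p+2\sqrt n)^2,\qquad H\sim\mathbb P_D.$$
Let $h_1\le\dots\le h_n$ be the eigenvalues of $H$. For $k<j<n$, interlacing bounds $\sqrt{h_j}$ below by the least singular value of an $(n-j+1)\times p$ Gaussian submatrix. Apply (G2) to these submatrices, use $h_n\ge h_{n-1}$, and apply (G1) with $u=\sqrt n$. With probability at least $1-1/12-2e^{-5}>3/4$,
$$h_j\ge c(D+j)^2/p\quad\text{and}\quad|\sqrt{h_j}-\sqrt p|\le2\sqrt n\qquad(k<j\le n).$$

On this event, $0\preceq A\preceq I$ and $U_k$ spans $\ker H$. Moreover $1-\sigma_j(A)\ge c(D+j)^2/p^2$ and $\sigma_j(A)\le8\sqrt{n/p}$ for $j>k$. Use the first bound when $p\le2^{12}n$ and the second otherwise. By (2.1), there is an absolute $c_0>0$ with
$$\operatorname{arccosh}\frac1{\sigma_j(A)}\ge c_0\log\Big(1+\frac{D+j}n\Big)\qquad(k<j\le n).\tag{3.2}$$

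Choose the largest integer $D\ge0$ such that
$$2N\log\big(1+2(D+k)/n\big)<kL.\tag{3.3}$$
The value $D=0$ qualifies because $L\ge\log2>2/5$.

Suppose that $\alpha_j$ is at most the right-hand side of (3.2) for all $k<j\le n$. Then $A\in\mathcal A(s)$ with probability at least $3/4$, so the algorithm succeeds with probability at least $1/2$. On success, the nonnegative sum in Lemma 3.2 is at least $2kL$. Its expectation is then at least $kL$, contradicting the lemma and (3.3).

Hence $\alpha_j>c_0\log(1+(D+j)/n)$ for some $k<j\le n$. This logarithm is at least $j/(2n)$. By the maximality of $D$, it is also at least
$$\tfrac12\log\big(1+2(D+k+1)/n\big)\ge kL/(4N).$$
Take $m=j-1$. ∎

### 3.2 The Far Tail

Simulation by a block Krylov space bounds the degree of each output vector by $t$. To gain a factor $k$, we show that a $k\times k$ determinant formed from the output still has degree at most $t$.

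**Lemma 3.3.** *Let $A=O\Lambda O^T$, where $\Lambda$ is a fixed diagonal matrix of order $n>3t$ and $O$ is Haar orthogonal. For adaptive queries $v_1,\dots,v_t$, put $X=O^T[v_1,\dots,v_t]$. On an enlarged probability space there are a Gaussian $G\in\mathbb R^{n\times t}$ and random $t\times t$ matrices $R_0,R_1$, with $R_1$ strictly upper triangular, such that*
$$X=GR_0+\Lambda XR_1.$$
*The matrices $R_0,R_1$ may depend on $G$.*

*Proof.* We reveal $O$ gradually. Suppose that $O^T$ has been revealed on a subspace $\mathcal S_{j-1}$, starting from $\mathcal S_0=\{0\}$. Choose a unit vector $w_j\perp\mathcal S_{j-1}$ with $v_j\in\mathcal S_{j-1}+\mathbb Rw_j$. Reveal $O^Tw_j$, which determines $x_j=O^Tv_j$. Then reveal the response $O\Lambda x_j$, and put $\mathcal S_j=\mathcal S_{j-1}+\operatorname{span}(w_j,Av_j)$.

Each step evaluates $O$ or $O^T$ at a known vector. The unrevealed part therefore remains a uniform isometry between the orthogonal complements. In particular, $O^Tw_j$ is conditionally uniform on the unit sphere of $(O^T\mathcal S_{j-1})^\perp$.

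Multiply $O^Tw_j$ by an independent chi variable with $n-\dim\mathcal S_{j-1}$ degrees of freedom, and add an independent standard Gaussian vector in $O^T\mathcal S_{j-1}$. The result $g_j$ is standard Gaussian and independent of the past. By induction, $O^T\mathcal S_j=\operatorname{span}\{g_i,\Lambda x_i:i\le j\}$. The claim follows from $x_j\in O^T\mathcal S_{j-1}+\mathbb Rg_j$. ∎

*Proof of Theorem 3.1, part 2.* Define $\rho_i,a_i$ with $M$ in place of $m$. If $\rho_0=0$, there is nothing to prove. Otherwise fix $J$ with $\rho_J>0$, and let $n=2^JM$.

*The instance.* The first $k$ diagonal entries of $\Lambda$ equal $1$. For $0\le i\le J$, use positions in $(2^{i-1}M,2^iM]$ for the $t+1$ Chebyshev nodes of $[-\rho_i,\rho_i]$, each repeated
$$\mu_i=\lfloor2^{i-1}M/(t+1)\rfloor\ge2^iM/(12N)$$
times. All other entries are zero. The entry in position $j>k$ has modulus at most $s_j$, so $O\Lambda O^T\in\mathcal A(s)$.

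Apply Lemma 3.3. Let $G_*$ be the first $k$ rows of $G$, and let $G_x$ be the $\mu_i$ rows belonging to a node $x$ at level $i$. By (G1), for large $C_1$, the bounds
$$\|G_*\|\le6\sqrt N,\qquad\sigma_t(G_x)\ge\sqrt{\mu_i}/2\quad\text{for all nodes}$$
fail with probability at most $e^{-9/2}+3N\sum_ie^{-\mu_i/32}<1/3$. Fix an outcome on which they hold and the algorithm succeeds.

*A scalar polynomial.* Since $\tan\theta_k\le1$, there is $Y\in\mathbb R^{t\times k}$ such that the first $k$ rows of $XY$ form $I_k$ and the remaining block has norm at most $1$.

Put $P(x)=R_0(I-xR_1)^{-1}Y$. Row $j$ of $XY$ equals row $j$ of $G$ times $P(\Lambda_{jj})$. Since $\det(I-xR_1)=1$,
$$f(x):=\det\big(G_*P(x)\big)=\det\begin{bmatrix}I-xR_1&Y\\-G_*R_0&0\end{bmatrix}.$$
Thus $\deg f\le t$ and $f(1)=1$.

At a node $x$ of level $i$, we have $\|G_xP(x)\|\le1$, so $|f(x)|\le(144N/\mu_i)^{k/2}$. The Lebesgue constant of the Chebyshev nodes is at most $1+\frac2\pi\log(t+1)\le3N$. For large $C_1$, this gives
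$$|f(x)|\le2^{-(i+1)k/2}\qquad(|x|\le\rho_i,\ 0\le i\le J).\tag{3.4}$$

*Its degree.* The extremal property of Chebyshev polynomials gives $1\le e^{ta_i}2^{-(i+1)k/2}$. Hence $ki/a_i\le Ct$, which controls the supremum in (2.2).

For the sum, assume $a_0<1$. Apply the Poisson inequality to the logarithm of the modulus of the polynomial $w^tf(\rho_0(w+w^{-1})/2)$ at $w=e^{-a_0}$:
$$-ta_0\le\frac1{2\pi}\int_{-\pi}^{\pi}\log|f(\rho_0\cos\phi)|\,\frac{\sinh a_0}{\cosh a_0-\cos\phi}\,d\phi.$$
By (3.4), the logarithm in the integrand is at most
$$-\frac{k\log2}2\sum_{i\le J}\mathbf 1\{\rho_0|\cos\phi|\le\rho_i\}.$$
If $a_i<1$, the $i$th set contains $[a_i,2a_i]$, because $\arccos\rho_i\le a_i$ and $3a_i<\pi$. On this interval the Poisson kernel is at least $a_0/(3a_i^2)$. Therefore
$$t\ge\frac{k\log2}{12\pi}\sum_{i\le J:\,a_i<1}\frac1{a_i}.$$
Taking the supremum over admissible $J$ proves part 2. ∎

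*Proof of (3.1).* Take $M=2^hm$, with $h\ge0$ minimal such that $M\ge C_1N^4$. Then $h\le C(1+\log N)$, and (2.2) gives $\tau(m)\le\tau(M)+2h/\alpha_{m+1}$. Now use part 2 and the bound $k/\alpha_{m+1}\le CN/L$ from part 1. ∎

## 4. Matching Upper Bounds under Convex Decay

**Theorem 4.1.** *Let $s$ be convex and $A\in\mathcal A(s)$. If $l=2k$ and $l(2q+1)\ge C\Phi$, then $\mathcal K_q$ succeeds with probability at least $2/3$. Hence $N^*\le C\Phi$, and*
$$N^*\asymp\Phi\qquad\text{whenever }\epsilon\le1/N^*\text{ or }\epsilon\le1/\Phi.$$

The proof removes the singular values between indices $k$ and $m$ by a matrix polynomial of degree about $m/l$. A scalar filter then damps the rest of the tail.

*Proof.* Normalize $\sigma_k=1$, and let $m$ attain (2.3). Write $A=U\Sigma V^T$, and let $g_j^T$ be the independent Gaussian rows of $V^T\Omega$. Put
$$d=\lceil m/l\rceil,\qquad z(x)=\frac{1-x^2}{1-\rho_0^2}.$$
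Suppose first that $\rho_0>0$.

*Deflation.* Call $j>k$ *deflated* if $\sigma_j>\rho_0$. Such indices satisfy $j\le m$, and their nodes $z_j=z(\sigma_j)$ lie in $(0,1)$. Convexity of $s$ makes $1-s_j^2$ concave for $k\le j\le m+1$, so $z_j\ge(j-k)/(m+1-k)$.

Add nodes equal to $1$, with fresh Gaussian vectors, until there are $ld$ nodes. Their product is at least $(m-k)!/(m+1-k)^{m-k}\ge e^{-m}$.

With probability at least $0.95$, Lemma A.2 supplies a matrix polynomial $P$ for these nodes. Condition on the Gaussian vectors used to construct it. For real $z$, the matrix $E(z)=P(z)/(1+|z|)^d$ is a contraction. For $z\le0$, the inequality $|z-z_j|\ge z_j(1+|z|)$ gives
$$|\det E(z)|\ge e^{-71ld}.\tag{4.1}$$

*The filter.* Given $0<\eta<1$, we construct an odd polynomial $f$ such that $w(x)=|f(x)|(1+|z(x)|)^d$ satisfies
$$w\ge1\ \text{ on }[1,\infty),\qquad w\le\eta2^{-i}\ \text{ on }[0,\rho_i]\quad(i\ge0).\tag{4.2}$$
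Write $Q_{i,n}(x)=T_{2n}(x/\rho_i)/T_{2n}(1/\rho_i)$. On $[0,\rho_i]$ we have $|Q_{i,n}|\le2e^{-2na_i}$. Let $f$ be the product of the following factors. Each has modulus at most $1$ on $[0,1]$ and is at least $1$ on $[1,\infty)$.

1. The factor $(T_n'(x)/n^2)^{2d}$ with $n=\lceil\coth a_0\rceil\le2+1/a_0$. Since $|T_n'(x)|\le n/\sqrt{1-x^2}$, its product with $(1+z(x))^d$ is at most $2^d$ on $[0,\rho_0]$.
2. The factor $Q_{0,n}$ with $n=\lceil(d+\log(2/\eta))/a_0\rceil$. Its modulus on $[0,\rho_0]$ is at most $\eta2^{-d}$.
3. For each $i\ge1$ with $a_i<1$, the factor $Q_{i,\lceil1/a_i\rceil}$. For every such $i$, these factors together contribute at most $2^{-i}$ on $[0,\rho_i]$.
4. The factor $x^\nu$, where $\nu$ is the least positive odd integer at least $2\tau(m)$. If $a_i\ge1$, then $\rho_i^\nu\le2^{-i}$ by (2.1).

This proves (4.2), with
$$\deg f+2d\le C\Big(d+\frac{d+\log(1/\eta)}{a_0}+\tau(m)\Big).\tag{4.3}$$

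*The angles.* Let $Y$ have rows $f(\sigma_j)\,g_j^TP(z(\sigma_j))$. The columns of $UY$ lie in $\mathcal K_q$ once $2q+1\ge\deg f+2d$. Split $Y$ into its first $k$ rows $Y_1$ and the remainder $Y_2$. The deflated rows vanish, and the other $g_j$ are independent of $P$.

By (4.2), the weights $w(\sigma_j)$ of the remaining tail rows are at most $\eta$. Their squares sum to at most
$$\eta^2\Big(m+\sum_{i\ge0}2^im\,4^{-i}\Big)=3m\eta^2.$$
Lemma A.1 and (4.1) give, with conditional probability at least $0.97$,
$$\|Y_2\|\le C\eta\sqrt m,\qquad\sigma_k(Y_1)\ge e^{-Cd}\sqrt k.$$
Hence $\tan\theta_k\le\|Y_2Y_1^\dagger\|\le\eta e^{Cd}$. Choose $\eta=\epsilon e^{-Cd}$. Since $ld\le3m$, multiplying (4.3) by $l$ bounds the budget by $C\Phi$.

If $\rho_0=0$, every nonzero tail singular value is deflated. Take $f(x)=x$, so that $Y_2=0$. All nodes are positive, so $P(z)$ is invertible for $z\le0$. By Lemma A.1, $Y_1$ has full row rank with conditional probability at least $0.98$. The angles then vanish after $l(2d+1)\le Cm$ products.

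The last assertion follows from (3.1), since either condition on $\epsilon$ gives $\log N^*\le CL$. ∎

## 5. Limits on Improving Oversampling and Power Iterations

**Theorem 5.1.** *For every envelope with $N^*<\infty$,*
$$N_{\rm SI}\le C\,\frac{(N^*)^2}k\Big(1+\frac{\log N^*}L\Big)\qquad\text{and}\qquad N_{\rm SI}\le C\,\frac{\Phi^2}k.$$

No convexity is assumed. The index $m$ supplied by the lower bound tells subspace iteration how much to oversample.

*Proof.* Normalize $\sigma_k=1$, fix $m\ge k$, and put $l=2m$ and $\nu=2q+1$. If $\operatorname{rank}A\le m$, the output contains $U_k$ almost surely. Otherwise, as in [9], split $V^T\Omega$ after row $m$ into $\Omega_1$ and $\Omega_2$. Multiplying the sketch by the first $k$ columns of $\Omega_1^\dagger$ shows that
$$\tan\theta_k\le\|\Sigma_{>m}^\nu\Omega_2\|\,\|\Omega_1^\dagger\|.$$
Apply Lemma A.1 with $m$ in place of $k$ and all $E_j=I$. With probability at least $0.97$,
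$$\tan\theta_k\le C\Big(s_{m+1}^{2\nu}+\frac1m\sum_{j>m}s_j^{2\nu}\Big)^{1/2}.$$
It therefore suffices that
$$\rho_i^\nu\le c\,\epsilon\,2^{-i}\qquad\text{for all }i\ge0.\tag{5.1}$$
By (2.1), $\log(1/\rho_i)\ge0.4\,a_i\min(1,a_0)$. Together with $i/a_i\le\tau(m)$, this gives
$$N_{\rm SI}\le C\Big(m+\frac m{\alpha_{m+1}}\Big)\Big(1+\frac L{\alpha_{m+1}}+\tau(m)\Big).\tag{5.2}$$
For the first claim, take $m$ from Theorem 3.1. For the second, take $m$ attaining (2.3). ∎

**Remark 5.2.** Fix an envelope for which $N^*$ is finite at some accuracy. Then $\tau(m)<\infty$ for some $m$, and (5.2) gives $N^*=O(L)$ as $\epsilon\to0$. The condition $\epsilon\le1/N^*$ therefore holds for all sufficiently small $\epsilon$.

To show sharpness, we also need a lower bound for subspace iteration itself.

**Proposition 5.3.** *If all $s_j$ are positive, then*
$$N_{\rm SI}\ge\frac L{200}\,\inf_{j\ge100k}\frac j{\log(1/s_j)}.$$

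*Proof.* Let $(l,q)$ succeed on $\mathcal A(s)$, so that $l\ge k$. Take a diagonal matrix of order $100l$ with $k$ entries equal to $1$ and all others equal to $s_{100l}$. Split $\Omega$ after row $k$.

By (G1), $\sigma_l(\Omega_2)\ge5\sqrt l\ge\|\Omega_1\|$ with probability at least $0.97$. On this event, $\tan\theta_k\ge s_{100l}^{2q+1}$. Success implies $\tan\theta_k\le2\epsilon/\sqrt3\le\sqrt\epsilon$. Hence $(2q+1)\log(1/s_{100l})\ge L/2$. Multiply by $l$. ∎

## 6. Examples

Both families below are convex, and $\epsilon\le1/2$ is arbitrary. By (2.1), $\alpha_j\asymp\max(\gamma_j,\sqrt{\gamma_j})$, where $\gamma_j=\log(1/s_j)$.

**Example 6.1 (exponential decay).** Let $s_j=e^{-b(j-k)}$ with $b>0$. Then
$$N^*\asymp k+\sqrt{kL/b},\qquad N_{\rm SI}\asymp k+L/b,\qquad N^*\asymp\sqrt{kN_{\rm SI}}.$$

To verify this, put $u_m=\max(bm,\sqrt{bm})$, so that $\alpha_{m+1}\le Cu_m$. In both cases $bm\ge1$ and $bm<1$, the arithmetic–geometric mean inequality gives
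$$m+(m+kL)/u_m\ge2\sqrt{kL/b}.$$
Part 1 of Theorem 3.1 and $N^*\ge k$ give the lower bound on $N^*$.

Conversely, take $m=2k+\lceil\min(kL,\sqrt{kL/b})\rceil$. Then $a_i\ge c2^{i/2}u_m$, so $\tau(m)\le C/u_m$. Since $m\le CkL$,
$$\Phi\le C(m+kL/u_m)\le C(k+\sqrt{kL/b}).$$
Theorems 4.1 and 5.1 give both upper bounds. Proposition 5.3 gives $N_{\rm SI}\ge L/(200b)$.

**Example 6.2 (polynomial decay).** Let $s_j=(k/j)^\beta$ with $\beta>0$. Condition (5.1) with $m=2k$, together with Proposition 5.3, gives
$$N_{\rm SI}\asymp k+kL/\beta.$$

First fix $\beta$ and let constants depend on it. We have $\alpha_{m+1}\le C\log(2m/k)$. Considering $m\ge kL$ and $m<kL$ separately in part 1 of Theorem 3.1 gives $N^*\ge ckL/\log(2+L)$. For $m=\lceil k(2+\sqrt L)\rceil$, we have $a_i\ge c(i+\log(2+L))$ and $\tau(m)\le C$. Theorem 4.1 then yields
$$N^*\asymp_\beta\frac{kL}{\log(2+L)}.$$

Now let $\beta\le1$ vary. For every $M$,
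$$\tau(M)\ge\lim_{i\to\infty}\frac i{\alpha_{2^iM+1}}=\frac1{\beta\log2}.$$
Part 2 of Theorem 3.1 gives $N^*\ge ck/\beta$ with an absolute constant. At fixed accuracy, both budgets therefore have order $k/\beta$. Although the relative gap at index $2k$ has order $\beta$, no algorithm achieves the rate $k/\sqrt\beta$ that Chebyshev acceleration might suggest.

## 7. Discussion, Limitations, and Future Directions

Measured in products per target vector, and for $\epsilon\le1/N^*$, the best balance of oversampling and power iterations can be improved by at most a square root. Exponential decay allows the full improvement. Slow polynomial decay at fixed accuracy allows only a constant factor.

Two gaps remain. For general envelopes and $\epsilon>1/N^*$, we do not know whether the factor $1+\log N^*/L$ in (3.1) and Theorem 5.1 can be removed. For nonconvex envelopes the lower bounds hold, but we do not determine the order of $N^*$.

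All lower bounds concern the worst matrix under an envelope, and an individual spectrum can be much easier. We also count only matrix-vector products, leaving aside passes over the data, storage, and orthogonalization.

## Appendix A. Technical Lemmas

**Lemma A.1.** *Let $l=2k$. Let $g_j\in\mathbb R^l$ be independent standard Gaussian vectors, and let $E_j$ be fixed $l\times l$ contractions.*

1. *For a fixed finite vector of weights $w$, the matrix with rows $w_jg_j^TE_j$ has norm at most $C(\|w\|_2+\sqrt k\,\|w\|_\infty)$ with probability at least $0.99$.*
2. *If $\delta>0$ and $|\det E_j|\ge\delta^l$ for $j\le k$, then the $k\times l$ matrix $\Gamma$ with rows $g_j^TE_j$ satisfies $\sigma_k(\Gamma)\ge c\delta^2\sqrt k$ with probability at least $0.98$.*

*Proof.* For part 1, the image of a fixed unit vector has independent centered Gaussian entries with variances at most $w_j^2$. Its norm exceeds $\|w\|_2+u\|w\|_\infty$ with probability at most $e^{-u^2/2}$. Take $u=C\sqrt k$ and a union bound over a $1/2$-net of size at most $5^l$.

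For part 2, part 1 gives $\|\Gamma\|\le C'\sqrt l$ with probability at least $0.99$, for some absolute $C'\ge1$. For a unit $y\in\mathbb R^k$, the vector $\Gamma^Ty$ is Gaussian with covariance $\sum_jy_j^2E_j^TE_j$. By concavity of $\log\det$, this covariance has determinant at least $\delta^{2l}$. Multiplying the maximal density by the volume of a ball gives
$$\mathbb P\{\|\Gamma^Ty\|\le\eta\delta\sqrt l\}\le(e\eta^2)^k.$$
Take $\eta=\delta/(600eC')$ and a net of radius $\eta\delta/(2C')$. The union bound over the net is at most $(6eC'\eta/\delta)^k\le0.01$. Outside the two exceptional events, $\sigma_k(\Gamma)\ge\eta\delta\sqrt l/2$. ∎

**Lemma A.2.** *Let $l,d\ge1$ and $z_1,\dots,z_{ld}\in[0,1]$. Let $g_1,\dots,g_{ld}\in\mathbb R^l$ be independent standard Gaussian vectors. With probability at least $0.95$, there is an $l\times l$ matrix polynomial $P(z)=\sum_{i=0}^dP_iz^i$ such that*
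$$\sum_iP_i^TP_i=I,\qquad g_j^TP(z_j)=0\ \text{ for all }j,\qquad\det P(z)=\kappa\prod_j(z-z_j),$$
*where $\kappa\ge e^{-70ld}$.*

*Proof.* First suppose that the nodes are distinct. Let $K$ have rows $(g_j^T,z_jg_j^T,\dots,z_j^dg_j^T)$, and write $K=[K_0,K_1]$ with $K_0$ square.

*Second moments.* Let $\operatorname{Vd}(S)$ be the product of the pairwise distances in a set $S$ of nodes. For $\mathbf n=(n_1,\dots,n_l)$ with sum $ld$, put
$$\mathcal Z(\mathbf n)=\sum_{(S_1,\dots,S_l)}\ \prod_{b=1}^l\operatorname{Vd}(S_b)^2,$$
summing over ordered partitions of the nodes with $|S_b|=n_b$.

Expand a maximal minor of $K$ by grouping its columns according to the coordinate $b$ of $g_j$. Distinct partitions give orthonormal Gaussian monomials. In particular,
$$\mathbb E\det(K_0)^2=\mathcal Z(d,\dots,d)>0.$$

For a general minor, the factor belonging to $S_b$ is $\pm\operatorname{Vd}(S_b)$ times a Schur polynomial whose shape fits in an $n_b\times(d+1-n_b)$ box. By the dual Cauchy identity, these nonnegative Schur values sum to at most $2^{n_b(d+1-n_b)}$. Since $\sum_b(d+1-n_b)=l$, the Cauchy–Binet formula gives
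$$\mathbb E\det(KK^T)\le4^{l(d+1)}\sum_{\mathbf n:\ \max_b n_b\le d+1}\mathcal Z(\mathbf n).\tag{A.1}$$
The last sum has at most $4^l$ terms.

*Balancing.* Among all splittings of a fixed set of nodes into $S$ and $S'$, the alternating splitting of the sorted nodes maximizes $\operatorname{Vd}(S)\operatorname{Vd}(S')$. Indeed,
$$-\log u=(1-u)+\int_0^1(a-u)_+\,a^{-2}\,da\qquad(0<u\le1),$$
and $(a-|x-y|)_+$ measures the intervals of length $a$ that contain both $x$ and $y$. Thus $-\log(\operatorname{Vd}(S)\operatorname{Vd}(S'))$ is the integral of
$$\binom{|S\cap\mathcal I|}2+\binom{|S'\cap\mathcal I|}2$$
against a positive measure on intervals $\mathcal I$. Alternation minimizes this integrand for every $\mathcal I$.

If $\mathbf n\ne(d,\dots,d)$ in (A.1), one class has size $d+1$ and another has size at most $d-1$. Split their union alternately. This map on partitions is at most $4^d$-to-one, does not decrease the weight, and reduces the number of classes of size $d+1$. After at most $l$ steps, all sizes equal $d$. Hence $\mathcal Z(\mathbf n)\le4^{ld}\mathcal Z(d,\dots,d)$, and
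$$\mathbb E\det(KK^T)\le4^{4ld}\,\mathbb E\det(K_0)^2.\tag{A.2}$$

*Logarithms.* For a positive semidefinite quadratic form $Q$ in a standard Gaussian vector, diagonalization and concavity give
$$\mathbb E\log Q\ge\log\mathbb EQ+\mathbb E\log\chi_1^2\ge\log\mathbb EQ-1.28.$$
Each conditional expectation $\mathbb E[\det(K_0)^2\mid g_1,\dots,g_j]$ is such a form in $g_j$. Applying the inequality successively gives
$$\mathbb E\log\det(K_0)^2\ge\log\mathbb E\det(K_0)^2-1.28\,ld.$$
In particular, $K_0$ is invertible almost surely. Put $\kappa=|\det K_0|/\det(KK^T)^{1/2}\le1$. By (A.2) and Jensen's inequality, $\mathbb E\log\kappa^{-2}\le7ld$. Markov's inequality gives $\kappa\ge e^{-70ld}$ with probability at least $0.95$.

*Construction.* Let $F=K_0^{-1}K_1$. Take the stacked coefficients of $P$ to be
$$\begin{bmatrix}-F\\I\end{bmatrix}(I+F^TF)^{-1/2}.$$
These columns are orthonormal and lie in $\ker K$, which gives the first two properties. The polynomial $\det P$ has degree $ld$, vanishes at every node, and has leading coefficient $\det(I+F^TF)^{-1/2}=\kappa$. This gives the third.

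For repeated nodes, take a sequence of configurations of distinct nodes converging to them. With probability at least $0.95$, the conclusion holds for infinitely many members of the sequence. The coefficient matrices lie in a compact set, and all three properties pass to a subsequential limit. ∎
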